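# One Stochastic Layer Replaces Depth: Transferring Fixed-Point ReLU Classifiers under Exact Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kim, Chong and Shin showed that a deterministic deep neural network (DNN) can be transferred to a Simplified stochastic feedforward neural network (Simplified-SFNN) of the same depth, if expectations are exact and a gain parameter is large. We show that in this regime the depth is unnecessary. Consider a ReLU classifier on $[0,1]^d$ of any depth, with $S$ hidden units, integer weights and path sums below $2^B$. One layer of $O((S+d)B)$ stochastic sigmoid units, followed by a single unit, reproduces its decisions outside an arbitrarily small neighborhood of its zero set. This holds for both Simplified-SFNN and ordinary SFNN, and the stochastic layer does not depend on the weights of the DNN.

The gain is doubly exponential in $B$, and the SFNN margin is correspondingly small. We prove that this is unavoidable at polynomial size, and that ReLU-type stochastic units would need exponential width. We also show that this architecture can need $\Omega(S\sqrt B)$ units when $\log S\lesssim B\lesssim S^2$. Finally, on binary inputs, ReLU-type Simplified-SFNNs of polynomial bit size with one stochastic layer and one upper unit compute exactly PP/poly.

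## 1 Introduction

Deterministic deep neural networks (DNNs) owe much of their expressive power to depth: some small deep classifiers can be matched at bounded depth only with exponentially many units [14]. Stochastic feedforward neural networks (SFNNs) [10, 13] have another resource, since a layer of $N$ random binary units averages over $2^N$ configurations. Lee et al. [8] connected the two models through Simplified-SFNN, in which this average is taken immediately above the stochastic layer and multiplied by a gain. They proved that a Simplified-SFNN with the architecture of a given DNN converges to it on a dataset as the gain grows. We ask how far such a transfer can be improved, and in particular whether averaging can replace depth.

Earlier results on removing depth either need exponential size or concern special targets. Shallow SFNNs are universal on binary inputs, at width exponential in the dimension [9]. Every ReLU network has an exact deterministic equivalent with two hidden layers [3], but by [14] its size must be exponential in the worst case. Closest to our question, Sieradzki et al. [12] judge a random network by its most likely label. They classify a Euclidean ball with a very small random network, for which deterministic networks of the same depth need exponential width. Their general construction, however, places the target function inside a separate network that generates the random weights.

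**Contribution.** We transfer every integer-weight ReLU classifier on the unit cube to one layer of independent stochastic sigmoid units and one upper unit (Theorem 1). The width is the number of units and inputs of the DNN times the bit length $B$ of its path sums, up to a constant. As in [8], the error vanishes at fixed size as a scale parameter grows. To our knowledge, this is the first polynomial-size transfer of general deep fixed-point ReLU classifiers on real inputs to a bounded-depth SFNN or Simplified-SFNN. We extend it to real-valued outputs, using more upper units (Theorem 2). On binary inputs, the same method determines the exact power of ReLU-type models with one upper unit (Theorem 3).

We then show what cannot be improved. For one-hidden-layer sigmoid SFNNs, the width is optimal up to a factor $O(\sqrt B)$ over a wide range of $B$ (Theorem 4). At polynomial width, a doubly exponential gain is necessary in the worst case, and ReLU-type stochastic units do not suffice (Theorem 5). The last theorem also shows that the transfer of [8] has no polynomial-size converse into bounded-depth ReLU networks.

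Like the theorems of [8], our constructions concern exact expectations. They do not give an efficient sampling or training method.

## 2 Preliminaries

### 2.1 SFNN and Simplified-SFNN

Let $\sigma(t)=1/(1+e^{-t})$. A stochastic layer is a vector $\mathbf h\in\{0,1\}^N$ whose entries are independent given the input $\mathbf x$, with
$$P(h_i=1\mid\mathbf x)=\min\{\alpha_1 f(\mathbf W_i\mathbf x+b_i),1\}.$$
We call it a *sigmoid layer* if $f=\sigma$ and $\alpha_1=1$, and a *ReLU layer* if $f(t)=t_+=\max\{t,0\}$. A *head* is an upper unit with parameters $(\mathbf w,b)$. It defines
$$G(\mathbf x)=\mathbb E_{P(\mathbf h\mid\mathbf x)}[\sigma(\mathbf w\cdot\mathbf h+b)]-\tfrac12 .$$
These parameters describe two models:

- the SFNN with one hidden layer and $P(y=1\mid\mathbf x)=\frac12+G(\mathbf x)$;
- the Simplified-SFNN of [8] whose second-layer unit is $h^2(\mathbf x)=f(\alpha_2G(\mathbf x))$, where $\alpha_2>0$ is the *gain*.

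The SFNN *classifies* a dataset with labels $\pm1$ if $\operatorname{sgn}G$ equals the label at every point. Its *margin* is the minimum of $|G|$ on the dataset. We also consider SFNNs with *arbitrary upper layers*. By this we mean that $G(\mathbf x)=\mathbb E[g(\mathbf h)]$ for any function $g:\{0,1\}^N\to[-\frac12,\frac12]$.

### 2.2 ReLU-DNN and path sums

We allow any feedforward graph, including skip connections. The nodes are $0,\dots,o$, where $o=d+S+1$, and the hidden nodes are $\mathcal H=\{d+1,\dots,d+S\}$. Put $y_0=x_0=1$ and $y_i=x_i$ for $1\le i\le d$. The DNN computes
$$z_j=\sum_{i<j}\widehat W_{ji}\,y_i\quad(j>d),\qquad y_j=(z_j)_+\quad(j\in\mathcal H),\qquad F(\mathbf x)=z_o .$$
Its *path sums* are $\Lambda_o=1$ and $\Lambda_i=\sum_{j>\max\{i,d\}}|\widehat W_{ji}|\Lambda_j$ for $i<o$. We write $\mathrm{DNN}(d,S,B)$ for the class of such networks with integer weights and all $\Lambda_i<2^B$.

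Fixed-point networks are covered by rescaling. Suppose that a layered network has $L$ hidden layers of width at most $U\ge d$, and that its parameters are multiples of $2^{-\beta}$ of magnitude at most $2^\beta$, where $\beta\geq1$. Multiplying layer $\ell$ by $2^{\beta\ell}$ makes all parameters integers, preserves the decisions, and gives $B=O(L(\beta+\log U))$.

## 3 Transformation from DNN to One Stochastic Layer

### 3.1 Classifiers of arbitrary depth

**Theorem 1.** *For $d,S,B\ge1$ and $\gamma\ge1$, let*
$$N=(2S+3d+3)B+3,\qquad \Gamma=N+\gamma(d+1)2^B .$$
*There is a sigmoid layer of $N$ units, depending only on $(d,S,B,\gamma)$, with the following property. For every $F\in\mathrm{DNN}(d,S,B)$ there is a head such that, for all $\mathbf x\in[0,1]^d$ with $|F(\mathbf x)|\ge N/\gamma$,*
$$\operatorname{sgn}(F(\mathbf x))\,G(\mathbf x)\ge\tfrac14e^{-\Gamma}.$$
*At the same inputs, the Simplified-SFNN with gain $\alpha_2=4\gamma e^{\Gamma}$ satisfies*
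$$\big|h^2(\mathbf x)-\mathbf 1\{F(\mathbf x)>0\}\big|\le e^{-\gamma}.$$

The proof is in Section 5.1. Since $N$ does not depend on $\gamma$, one architecture reproduces the decisions of the DNN on any compact subset of the cube on which $F\neq0$. For the fixed-point networks above, $N=O((S+d)L(\beta+\log U))$. All the information about the DNN is stored in the $N+1$ parameters of the head, which are large numbers.

### 3.2 Why is one layer enough?

The output of a DNN is the difference between the optimal values of two integer programs, whose variables resemble backpropagated signals. The stochastic layer guesses the binary digits of these variables. Sigmoid units give each guess a probability that decays exponentially with its cost, so the optimal solutions dominate the other feasible ones. The head checks all the constraints through one linear form. A symmetry makes the infeasible guesses cancel in the expectation, and the sign of what remains identifies the cheaper program.

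Several ingredients are known. Differences of convex functions and of linear programs describe ReLU networks in [16, 6], and Lemma 8 is an explicit integer version of that description. Differences of log-sum-exp functions are used in [4], with one unit per exponential term. Packing equations into one goes back at least to the knapsack reduction in [7]. Sign symmetry is familiar from counting reductions for the partition problem, and conditioning on a rare event is the idea of postselection [1]. The new step is to carry out the whole comparison with independent units and a single monotone head.

## 4 Extensions and Lower Bounds

### 4.1 Extension to real-valued outputs

The layer in Theorem 1 does not depend on the DNN, so several heads can share it.

**Theorem 2.** *Let $F\in\mathrm{DNN}(d,S,B)$ satisfy $0\le F\le R$ on $[0,1]^d$, for an integer $1\le R\le2^B$. For every $m\ge1$ there is a Simplified-SFNN with a sigmoid layer of $O((S+d)(B+\log m))$ units and $m$ heads such that*
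$$\Big|\frac1m\sum_{j=1}^mh_j^2(\mathbf x)-\frac{F(\mathbf x)}R\Big|\le\frac3m\qquad\text{for all }\mathbf x\in[0,1]^d .$$

The proof is in Section 5.2.

### 4.2 Extension to counting problems

A language belongs to PP/poly if there are polynomial-size Boolean circuits $C_d(\mathbf x,\mathbf v)$ such that $\mathbf x\in\{0,1\}^d$ is in the language exactly when more than half of all $\mathbf v$ are accepted. This class contains NP. A family of single-head Simplified-SFNNs, one for each $d$, *decides* a language if $h^2\ge2/3$ on its members and $h^2\le1/3$ on all other binary inputs.

**Theorem 3.** *A language is decided by single-head Simplified-SFNNs with $f(t)=t_+$ and rational parameters of polynomial total bit length if and only if it belongs to PP/poly.*

The proof is in Section 5.3. Exact inference in Bayesian networks and counting subsets below a threshold are known to be hard [11, 5]. In Theorem 3, one fixed network handles all inputs of a given length. ReLU-DNNs with rational weights can be evaluated in polynomial time. Hence a reverse transfer of polynomial bit size, even to unbounded depth, would imply $\mathrm{PP}\subseteq\mathrm{P/poly}$.

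### 4.3 Lower bounds on width and gain

The next theorem shows that the dependence on $S$ in Theorem 1 is optimal, and that some dependence on $B$ is necessary.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all integers $m\ge2$ and $\log_2m\le k\le m^2$, there are $F\in\mathrm{DNN}(3,3m+4,O(k))$ and a finite set $D\subset[0,1]^3$ on which $|F|\ge1$, such that every one-hidden-layer sigmoid SFNN with $\operatorname{sgn}G=\operatorname{sgn}F$ on $D$ has $N\ge c\,m\sqrt k$.*

The proof is in Section 5.4. For $k=\lceil\log_2m\rceil$, the upper and lower bounds differ by a factor $O(\sqrt{\log S})$.

For the gain we use the alternating dataset of Telgarsky [14]. Let $D_k$ consist of the points $i/2^k$, $0\le i\le2^k$, with labels $(-1)^{i+1}$. Let $\varphi(t)=2t_+-2(2t-1)_+$. The labels are the values of $2\varphi^{\circ k}-1$, which lies in $\mathrm{DNN}(1,2k,O(k))$.

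**Theorem 5.** *Let $k\ge2$.*

*(a) A one-hidden-layer sigmoid SFNN with $N=O(k\log k)$ classifies $D_k$ with margin at least $\exp(-O(4^kN))$.*

*(b) If a sigmoid layer of $N$ units with arbitrary upper layers classifies $D_k$ with margin at least $\eta>0$, then*
$$N>k\qquad\text{and}\qquad 16N^2\lceil\ln(2N/\eta)\rceil\ge 2^k .$$

*(c) If a ReLU layer of $N$ units with arbitrary upper layers classifies $D_k$, then $(2N+1)(N+1)>2^k$.*

The proof is in Section 5.5. We note three consequences.

First, suppose that $\sigma(\alpha_2G)$ is within $1/3$ of the $0/1$ labels on $D_k$. Then the margin is at least $(\ln2)/\alpha_2$. By (b), a width polynomial in $k$ forces $\alpha_2\ge\exp(2^k/\mathrm{poly}(k))$. So the doubly exponential gain in Theorem 1 is necessary. By (c), no gain allows ReLU layers to replace sigmoid layers there.

Second, a procedure that draws $M$ samples of a sigmoid layer and computes a label from them is an SFNN with $MN$ first-layer units. If it is correct with probability $2/3$ at each point of $D_k$, then (b) gives $MN\ge2^{k/2}/O(\sqrt k)$. So polynomially many samples cannot replace the exact expectation.

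Third, a ReLU-DNN with one input and $L$ hidden layers of width $U$ has at most $(U+1)^L$ affine pieces, since each layer splits each piece into at most $U+1$. Classifying $D_k$ takes $2^k$ pieces. This is the argument of [14]. By (a), transferring a one-hidden-layer SFNN or a single-head Simplified-SFNN back to such a DNN can require
$$U+1\ge2^{\Omega(N/(L\log N))}.$$

## 5 Proofs of Theorems

### 5.1 Proof of Theorem 1

We use three lemmas, which are proved in Sections 5.6–5.8. A *binary system* is a system $A\omega=\mathbf e$ with integer coefficients and unknown $\omega\in\{0,1\}^n$, together with a set $J\subseteq\{1,\dots,n\}$. We write $\Omega$ for its set of solutions. The first lemma expresses a signed sum over $\Omega$ through one threshold unit.

**Lemma 6.** *Given a binary system, take the following $N=n+2|J|+2$ independent bits: fair bits $\xi_0,\dots,\xi_n$, a bit $\rho$ of mean $1/3$, and two bits $a_v,a'_v$ of mean $\pi_v$ for each $v\in J$. There is an affine function $T$ of these bits, not depending on the $\pi_v$, such that $|T|\ge1/2$ always and*
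$$\mathbb E[\operatorname{sgn}T]=\frac{2^{-n}}3\sum_{\omega\in\Omega}(2\omega_1-1)\prod_{v\in J}\mu_v(\omega_v),$$
*where $\mu_v(1)=\pi_v(1-\pi_v)$ and $\mu_v(0)=\pi_v^2+(1-\pi_v)^2$. The coefficients of $T$ are rational, with bit length polynomial in the size of the system.*

We always use a head of the form $\mathbf w\cdot\mathbf h+b=\kappa T$ with $\kappa>0$. Since $|T|\ge1/2$, it satisfies
$$\big|G-\tfrac12\mathbb E[\operatorname{sgn}T]\big|\le e^{-\kappa/2}.\tag{1}$$
The second lemma compares two integer programs.

**Lemma 7.** *Suppose that a binary system has solutions with $\omega_1=0$ and with $\omega_1=1$. For $v\in J$, let $\theta_v$ be an affine function that is non-negative on $[0,1]^d$, and suppose that $\sum_{v\in J}\theta_v\le K$ there. Put*
$$C_t(\mathbf x)=\min_{\omega\in\Omega,\ \omega_1=t}\ \sum_{v\in J}\omega_v\theta_v(\mathbf x),\qquad t\in\{0,1\}.$$
*For every $\gamma\ge1$ there are a sigmoid layer of $N=n+2|J|+2$ units and a head such that*
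$$\operatorname{sgn}(C_0-C_1)\,G\ge\tfrac14e^{-N-\gamma K}$$
*at all points of $[0,1]^d$ where $|C_0-C_1|\ge N/\gamma$. The layer depends only on $n$, $J$, $\gamma$ and the $\theta_v$.*

The third lemma turns $F\in\mathrm{DNN}(d,S,B)$ into such a pair of programs. For $\mathbf u=(u_{d+1},\dots,u_o)$ and $i<o$, define
$$p_i(\mathbf u)=\sum_{j>\max\{i,d\}}\Big[(\widehat W_{ji})_+\,u_j+(-\widehat W_{ji})_+\,(\Lambda_j-u_j)\Big].\tag{2}$$
Consider the following system in non-negative integers $u_i,r_i,q_i$, with $u_o\in\{0,1\}$:
$$u_i+r_i=p_i(\mathbf u)\quad(i\in\mathcal H),\qquad q_i+p_i(\mathbf u)=\Lambda_i\quad(0\le i\le d).\tag{3}$$

**Lemma 8.** *System (3) has solutions for both values of $u_o$, and every variable in every solution is less than $2^B$. Let $C_t(\mathbf x)$ be the minimum of $\sum_{i=0}^dq_ix_i$ over the solutions with $u_o=t$. Then $C_0(\mathbf x)-C_1(\mathbf x)=F(\mathbf x)$.*

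To prove the theorem, put $\omega_1=u_o$ and write every other variable of (3) with $B$ binary digits, in a fixed order. By Lemma 8, no solution is lost. The result is a binary system with $n=1+(2S+d+1)B$.

Let $J$ be the set of digits of $q_0,\dots,q_d$, and give digit $\ell\in\{0,\dots,B-1\}$ of $q_i$ the cost $2^\ell x_i$. Then $|J|=(d+1)B$, so $n+2|J|+2=N$. The costs are non-negative on the cube, their sum is at most $K=(d+1)2^B$, and they do not depend on the DNN.

Lemmas 7 and 8 now give the bound on $G$. With $\alpha_2=4\gamma e^\Gamma$ we obtain $\operatorname{sgn}(F)\,\alpha_2G\ge\gamma$. The bound on $h^2$ follows from $\sigma(-\gamma)\le e^{-\gamma}$. ∎

### 5.2 Proof of Theorem 2

For $1\le j\le m$, let $F_j=mF-jR$. This changes only the output node, so $F_j\in\mathrm{DNN}(d,S,B')$ with $B'=B+\lceil\log_2 (2m)\rceil$. Let $N$ be the width given by Theorem 1 for $B'$, and apply that theorem with $\gamma=\max\{2N,\ln m\}$. The $m$ heads share one layer and one gain.

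Fix $\mathbf x$ and put $Y=F(\mathbf x)/R\in[0,1]$. For all but at most one $j$,
$$|F_j(\mathbf x)|=R\,|mY-j|\ge\tfrac12\ge N/\gamma .$$
Hence $\sum_jh_j^2(\mathbf x)$ differs from $\#\{1\le j\le m:j<mY\}$ by at most $1+me^{-\gamma}\le2$. This count differs from $mY$ by at most $1$. Dividing by $m$ gives the claim. ∎

### 5.3 Proof of Theorem 3

For bits $a,b,c$, the equation
$$a+b+2c-r=2\tag{4}$$
has a solution $r\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$, and this solution is unique.

Take a language in PP/poly with NAND circuits $C_d(\mathbf x,\mathbf v)$. Let $\Delta(\mathbf x)$ be the number of accepted $\mathbf v$ minus the number of rejected $\mathbf v$. We form a binary system with the following unknowns:

- bits $\chi_i,\bar\chi_i$ for $1\le i\le d$, subject to $\chi_i+\bar\chi_i=1$;
- the bits of $\mathbf v$;
- a value bit and a slack bit for each gate of $C_d(\chi,\mathbf v)$, subject to (4).

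Let $\omega_1$ be the value of the output gate. Each pair $(\chi,\mathbf v)$ extends to exactly one solution.

Let $J$ consist of the $\chi_i$ and $\bar\chi_i$, with $\pi=x_i/2$ and $\pi=(1-x_i)/2$ respectively. A ReLU layer with $\alpha_1=1$ realizes all the means in Lemma 6. For $\pi=0$ we have $\mu(0)=1$ and $\mu(1)=0$, while for $\pi=1/2$ we have $\mu(1)=1/4$. The product in Lemma 6 is therefore $4^{-d}$ if $\chi=\mathbf x$ and zero otherwise. Thus
$$\mathbb E[\operatorname{sgn}T]=\tfrac13\,2^{-n}4^{-d}\Delta(\mathbf x).$$
Since $N=n+4d+2$, this is at least $2^{-N}$ on members and at most $0$ on non-members. Choose $\kappa=2N+8$ and $\alpha_2=2^{N+2}$. By (1), $h^2\ge2-4e^{-4}$ on members and $h^2\le4e^{-4}<1/3$ on non-members. All parameters have polynomial bit length.

Conversely, suppose that such networks decide a language. Then $G\ge2/(3\alpha_2)$ on members and $G\le1/(3\alpha_2)$ on non-members. Given the parameters as advice, a probabilistic polynomial-time machine can sample $\mathbf h$ and accept with probability $\sigma(\mathbf w\cdot\mathbf h+b)$, rounding each probability to polynomially many bits. Its acceptance probability can be made to lie within $1/(12\alpha_2)$ of $\frac12+G$. It then exceeds $\frac12+\frac1{2\alpha_2}$ exactly on members. Comparing an acceptance probability with a given rational number is a PP problem. ∎

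### 5.4 Proof of Theorem 4

Let
$$D=\{(a/m,\ b/m,\ i/2^k):\ a,b\in\{1,\dots,m\},\ i\in\{0,\dots,2^k-1\}\}.$$
The function $\delta_a(t)=(mt-a+1)_+-2(mt-a)_++(mt-a-1)_+$ equals $1$ at $a/m$ and vanishes at the other multiples of $1/m$. For a table $\psi:\{1,\dots,m\}^2\to\{0,\dots,2^k-1\}$, put
$$F_\psi(\mathbf x)=2\sum_{a=1}^m\Big(\sum_{b=1}^m\psi(a,b)\,\delta_b(x_2)-2^k\big(1-\delta_a(x_1)\big)\Big)_+-2^{k+1}x_3+1 .$$
This network has $2(m+2)+m$ hidden units and integer weights. Its path sums are $O(m^32^k)=2^{O(k)}$. On $D$ it takes the odd values $2(\psi(a,b)-i)+1$. The $2^{km^2}$ tables therefore give distinct sign vectors.

Suppose that SFNNs with at most $N$ units realize all these vectors. By padding, we may assume that they have exactly $N$ units. As in [2], we take exponentials of the parameters as variables:
$$e^{b_j},\quad e^{W_{j1}/m},\quad e^{W_{j2}/m},\quad e^{W_{j3}/2^k},\quad e^{w_j}\qquad(1\le j\le N),$$
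together with the exponential of the head bias. There are $\nu=5N+1$ of them.

At a point of $D$, unit $j$ has mean $X_j/(1+X_j)$, where $X_j$ is a monomial of degree at most $2m+2^k$. In state $\mathbf h$, the head has value $V_{\mathbf h}/(1+V_{\mathbf h})$, where $V_{\mathbf h}$ is a monomial of degree at most $N+1$. Clearing positive denominators shows that $G$ has the sign of
$$\sum_{\mathbf h}\Big(\prod_jX_j^{h_j}\Big)(V_{\mathbf h}-1)\prod_{\mathbf h'\ne\mathbf h}(1+V_{\mathbf h'}).$$
This polynomial has degree at most $\Delta=N(2m+2^k)+(N+1)2^N=2^{O(N+k)}$.

Warren's theorem [15] states that $M\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(4e\Delta M/\nu)^\nu$ sign vectors in $\{\pm1\}^M$. Here $M=m^22^k\le2^{3k}$. If $\nu>M$, then $N\ge M/5$ and we are done. Otherwise, taking logarithms gives
$$km^2=O\big(N(N+k)\big).$$
If $N\ge k$, this yields $N=\Omega(m\sqrt k)$. If $N<k$, it yields $N=\Omega(m^2)$, and $m^2\ge m\sqrt k$. Hence some table requires $\Omega(m\sqrt k)$ units. ∎

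### 5.5 Proof of Theorem 5

**Part (a).** We build a binary system containing integers $j,\bar j$ with $k+1$ digits each and an integer $Q$ with $2k+1$ digits. It will force $j+\bar j=2^k$ and $Q=j^2$. The first equation is linear.

For the second, Chebyshev's estimates give $O(k/\log k)$ primes of size $O(k)$ whose product exceeds $2^{2k+1}$. Let $j_\ell$ and $Q_\ell$ denote binary digits. For each of these primes $p$, impose
$$\sum_\ell(2^\ell\bmod p)\,j_\ell=p\,a_p+r_p,\qquad \sum_\ell(2^\ell\bmod p)\,Q_\ell=p\,a'_p+r'_p,\qquad r_p^2=p\,a''_p+r'_p .$$
The new unknowns are non-negative integers with $O(\log k)$ digits. The digits of $r_p^2$ are computed by a schoolbook multiplication circuit with $O(\log^2k)$ gates, encoded by (4). In total, $n=O(k\log k)$.

The equations imply $Q\equiv j^2$ modulo every chosen prime, and hence $Q=j^2$. Conversely, each $j\in\{0,\dots,2^k\}$ extends to a solution by taking least residues.

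Let $\omega_1$ be the lowest digit of $j$. Let $J$ consist of the digits of $Q$ and $\bar j$, with costs $2^\ell$ and $2^{k+1+\ell}x$ for digit $\ell$ respectively. We may take $K=2^{2k+3}$. The cost of a solution is
$$Q+2^{k+1}\bar j\,x=(j-2^kx)^2+4^k(2x-x^2).$$
At $x=i/2^k$, this gives $C_0-C_1=(-1)^{i+1}$. Lemma 7 with $\gamma=N$ proves (a).

For the other two parts, note that $G$ is a multilinear polynomial in the means of the $N$ units. Also, a polynomial of degree at most $r$ can have the correct sign on at most $r+1$ consecutive points of $D_k$.

**Part (b).** The function $G(x)\prod_i(1+e^{W_ix+b_i})$ is a non-zero combination of at most $2^N$ real exponentials. By Rolle's theorem and induction, it has fewer than $2^N$ real zeros. Classifying $D_k$ requires $2^k$ zeros, so $N>k$.

Next, put $\ell=\lceil\ln(2N/\eta)\rceil$ and $\phi(t)=\sum_{r=0}^{3\ell}t^r/r!$. Define $\tilde\sigma=\phi/(1+\phi)$ on $[0,\ell]$ and $\tilde\sigma=1$ on $(\ell,\infty)$, and extend it by $\tilde\sigma(-t)=1-\tilde\sigma(t)$. For $0\le t\le\ell$,
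$$0\le\sigma(t)-\tilde\sigma(t)\le e^{-t}\sum_{r>3\ell}\frac{t^r}{r!}\le e^{-t}\,2^{-3\ell}e^{2t}\le(e/8)^\ell\le e^{-\ell}.$$
For $t>\ell$ the error is $\sigma(-t)\le e^{-\ell}$. By symmetry, the same bound holds on the whole line.

Replace $\sigma$ by $\tilde\sigma$ in the first layer, and call the resulting function $\tilde G$. Coupling the units one at a time gives $|G-\tilde G|\le Ne^{-\ell}\le\eta/2$, so $\tilde G$ also classifies $D_k$. Each unit has at most three breakpoints, so the line splits into at most $3N+1$ intervals. On each of them, $\tilde G$ is a polynomial of degree at most $3\ell N$ divided by a positive function. Therefore
$$2^k+1\le(3N+1)(3\ell N+1)\le16N^2\ell .$$

**Part (c).** Each mean is piecewise affine with at most two breakpoints. Hence $G$ is a polynomial of degree at most $N$ on each of at most $2N+1$ intervals. This gives $2^k+1\le(2N+1)(N+1)$. ∎

### 5.6 Proof of Lemma 6

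Put $\tau=2\xi_0-1$ and $\zeta_v=\xi_v+\xi_0-1$ for $1\le v\le n$. Then $\zeta_v\in\{0,\tau\}$. The vector $\omega=\tau\zeta$ is uniform on $\{0,1\}^n$ and independent of $\tau$.

Let $E_1,E_2,\dots$ list the entries of $A\zeta-\tau\mathbf e$ and the numbers $a_v-a'_v-\zeta_v$ for $v\in J$. These are integer-valued affine functions of the bits. Let $H\ge1$ be an integer that bounds, for each of them, the sum of the absolute values of its coefficients, including the constant term. Define
$$E=\sum_r(H+1)^{r-1}E_r,\qquad Z=3E+\zeta_1,\qquad T=Z+2\rho-\tfrac12 .$$
Since $Z$ is an integer, $|T|\ge1/2$. The coefficients of $T$ have polynomial bit length.

We have $E=0$ only if all $E_r$ vanish, because the first non-zero $E_r$ is not divisible by $H+1$. If $E\neq0$ then $|Z|\ge2$, and if $E=0$ then $|Z|=\omega_1$. Given $(\tau,\omega)$, all $E_r$ vanish with probability $\mathbf 1\{\omega\in\Omega\}\prod_{v\in J}\mu_v(\omega_v)$. Consequently,
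$$P(|Z|=t)=2^{-n}\sum_{\omega\in\Omega,\ \omega_1=t}\ \prod_{v\in J}\mu_v(\omega_v),\qquad t\in\{0,1\}.\tag{5}$$

Now complement all of $\xi_0,\dots,\xi_n$ and exchange each $a_v$ with $a'_v$. This preserves the joint distribution and negates $\tau$, $\zeta$ and every $E_r$. So $Z$ and $-Z$ have the same distribution. It follows that
$$\mathbb E[\operatorname{sgn}(Z+\tfrac32)]=P(|Z|\le1),\qquad\mathbb E[\operatorname{sgn}(Z-\tfrac12)]=-P(Z=0).$$
Since $\rho$ is independent of $Z$,
$$\mathbb E[\operatorname{sgn}T]=\tfrac13P(|Z|\le1)-\tfrac23P(Z=0)=\tfrac13\big(P(|Z|=1)-P(Z=0)\big).$$
Substituting (5) proves the lemma. ∎

### 5.7 Proof of Lemma 7

Apply Lemma 6 with $\pi_v=\sigma(\gamma\theta_v(\mathbf x))$. The other bits have means $\sigma(0)=1/2$ and $\sigma(-\ln2)=1/3$, so together they form a sigmoid layer. We have $\mu_v(0)\ge1/2$. Since $\theta_v\ge0$, we also have
$$\lambda_v:=\frac{\mu_v(1)}{\mu_v(0)}=\frac1{e^{\gamma\theta_v}+e^{-\gamma\theta_v}}\in\Big[\tfrac12e^{-\gamma\theta_v},\ e^{-\gamma\theta_v}\Big].$$
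Let $\Sigma_t=\sum_{\omega\in\Omega,\,\omega_1=t}\prod_{v\in J}\lambda_v^{\omega_v}$. Then
$$\mathbb E[\operatorname{sgn}T]=\frac{2^{-n}}3\,(\Sigma_1-\Sigma_0)\prod_{v\in J}\mu_v(0),\qquad 2^{-|J|}e^{-\gamma C_t}\le\Sigma_t\le2^ne^{-\gamma C_t}.$$

Suppose that $C_0-C_1\ge N/\gamma$. Then $\Sigma_0/\Sigma_1\le2^{n+|J|}e^{-N}\le1/4$. Using $C_1\le K$, we get
$$\mathbb E[\operatorname{sgn}T]\ge\frac{2^{-n}}3\cdot\frac34\,2^{-|J|}e^{-\gamma K}\cdot2^{-|J|}=2^{-N}e^{-\gamma K}\ge e^{-N-\gamma K}.$$
With $\kappa=2(N+\gamma K)+4$, inequality (1) gives
$$G\ge\big(\tfrac12-e^{-2}\big)e^{-N-\gamma K}\ge\tfrac14e^{-N-\gamma K}.$$
The case $C_1-C_0\ge N/\gamma$ is the same, with $\Sigma_0$ and $\Sigma_1$ exchanged. ∎

### 5.8 Proof of Lemma 8

By (2), if $0\le u_j\le\Lambda_j$ for all $j>\max\{i,d\}$, then $0\le p_i\le\Lambda_i$. Start from $u_o\le1=\Lambda_o$ and use downward induction on $i$. In every solution of (3), each variable with index $i$ is then at most $\Lambda_i<2^B$.

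The same induction constructs solutions. Choose $u_o\in\{0,1\}$. For the hidden nodes in decreasing order, split $p_i=u_i+r_i$ into non-negative integers in any way. Finally, put $q_i=\Lambda_i-p_i\ge0$ for $i\le d$.

Let $c_i=p_i(\mathbf 0)$, so that $p_i-c_i=\sum_j\widehat W_{ji}u_j$. For a solution with $u_o=t$, exchanging the order of summation gives
$$tF+\sum_{i\in\mathcal H}u_iz_i=\sum_{j>d}u_jz_j=\sum_{i<o}(p_i-c_i)\,y_i .$$
Substitute (3) and rearrange to obtain
$$\sum_{i=0}^dq_ix_i=\Psi(\mathbf x)-tF(\mathbf x)+\sum_{i\in\mathcal H}\big[r_iy_i+u_i(y_i-z_i)\big].$$
Here $\Psi(\mathbf x)=\sum_{i=0}^d(\Lambda_i-c_i)x_i-\sum_{i\in\mathcal H}c_iy_i$ does not depend on the solution.

Every bracket is non-negative, because $y_i\ge0$ and $y_i\ge z_i$. All brackets vanish if we choose $(u_i,r_i)=(p_i,0)$ when $z_i>0$ and $(u_i,r_i)=(0,p_i)$ otherwise. Hence $C_t=\Psi-tF$, and $C_0-C_1=F$. ∎

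## 6 Conclusion

With exact expectations and unrestricted gain, the transfer of [8] need not preserve depth. One sigmoid stochastic layer and one head reproduce any fixed-point ReLU classifier on the cube, away from its zero set, at polynomial size. The price is a doubly exponential gain, and in the worst case it cannot be avoided at that size. Two gaps remain: the factor $\sqrt B$ between Theorems 1 and 4, and the factor $\log k$ between the widths in Theorem 5(a) and (b).
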